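# GAUSSIAN NETWORKS WITH A COMMON WIDTH: SHARP APPROXIMATION EXPONENTS ON SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well $N$ Gaussians sharing one width can approximate a signal, when that width, the centers and the coefficients may all be adapted to the signal without restriction. The signals range over the unit ball of the Sobolev space $W^s_\tau$ and vanish outside a cube. The error is measured in $L_p(\mathbb R^d)$, where $1\le\tau\le p\le\infty$, $\tau<\infty$ and $s>d(1/\tau-1/p)$. We find the exact exponent of the worst-case error in every dimension, and hence decide when individual widths give a better exponent than a common one. On the line we find the exact order, logarithms included. For signals of bounded variation and $1\le p<\infty$, worst-case accuracy $O(1/N)$ is attainable if and only if $p=1$, and the least-squares error has order $N^{-3/4}(\log N)^{1/4}$.

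## 1. INTRODUCTION

In much of the theory and practice of radial-basis-function networks, all the units have the same width. A Gaussian network of this kind computes

$$G(x)=\sum_{i=1}^N a_i\,g\Big(\frac{x-t_i}{\sigma}\Big),\qquad g(x)=e^{-|x|^2/2},\tag{1}$$

with $a_i\in\mathbb R$, $t_i\in\mathbb R^d$ and $\sigma>0$. Ferreira [1] observed that Wiener's theorem makes these sums dense for every $\sigma$, and asked how many units a prescribed accuracy requires. For a signal of bounded variation he constructed a sum (1) within $O(1/(\sigma N))$ of the signal *smoothed at scale* $\sigma$. This leaves open the accuracy with which the signal itself can be approximated, when all the parameters are chosen as well as possible.

We treat this problem for Sobolev classes. Let $W^s_\tau$ be the Sobolev–Slobodeckij space on $\mathbb R^d$, with homogeneous seminorm $|f|_W$ and norm $\|f\|_W=\|f\|_\tau+|f|_W$. Let $U$ be the set of real $f$ that vanish outside $[0,1]^d$ and satisfy $\|f\|_W\le1$. Throughout,

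$$1\le\tau\le p\le\infty,\qquad \tau<\infty,\qquad \beta=\frac1\tau-\frac1p,\qquad \gamma=s-d\beta>0.\tag{2}$$

A positive $\beta$ allows the roughness of $f$ to concentrate near a few points. The quantity to be determined is

$$E_N=\sup_{f\in U}\ \inf_G\ \|f-G\|_{L_p(\mathbb R^d)},$$

where $G$ runs over all sums (1). We prove that $E_N=N^{-\gamma/d-\kappa+o(1)}$, where

$$\kappa=\min\Big\{\beta,\ \frac\gamma2,\ \frac{p\gamma}{qd},\ \frac\gamma d+\frac1q-\frac1p\Big\},\qquad q=\min(p,2).\tag{3}$$

The exponent $\gamma/d$ is the one given by low-pass filtering at the resolution of a uniform grid of $N$ points. Gaussians with individual widths give $s/d=\gamma/d+\beta$. Thus $\kappa$ measures how far a network can adapt to local roughness by moving its centers alone. It is positive whenever $\beta$ is, and on the line it equals $\beta$ exactly when $s\ge3\beta$.

Section 2 shows which sets of frequencies can be produced cheaply by translates of one Gaussian. Section 3 gives three limitations of the sums (1), valid for arbitrary centers and coefficients. Section 4 contains the main result.

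For individual widths, the rate $N^{-s/d}$ is due to Kyriazis and Petrushev [2] and to Hangelbroek and Ron [3]. Darrow [4] has found the sharp rate for piecewise analytic signals on an interval. These constructions use widths on many scales.

For a width fixed in advance and separated centers, Mhaskar [5] proved direct and converse theorems with rate $N^{-s/(2d)}$; see also [6]. Erdélyi [7] proved a Bernstein inequality with factor $\sqrt N$ for $N$ arbitrary translates on the line, the closest earlier result to our lower bounds. It does not settle the present problem, because a tunable width can shrink with $N$ and because the units must be shared among many singularities.

Coalescing centers are used in [8] and [9] to produce Hermite functions. There the centers lie on a straight line, whereas ours lie along an analytic curve adapted to the signal. We know of no earlier determination of the exponent of $E_N$ for $\beta>0$.

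## 2. SUPERPOSITIONS OF A GAUSSIAN OF UNIT WIDTH

The constants $C,c>0$ may depend on $d,s,\tau,p$ and on the auxiliary parameters $\varepsilon,A$. A function has *spectrum in* $S$ if its Fourier transform vanishes outside $S$. Let $P_\Omega$ be the Fourier multiplier $\phi(\xi/\Omega)$, where $\phi$ is smooth and even, equal to 1 for $|\xi|\le\frac12$ and to 0 for $|\xi|\ge1$.

We use three standard facts [10, 11]. The first is Nikolskii's inequality: if $p_1\le p_2$ and $u$ has spectrum in a ball of radius $\Omega$, then $\|u\|_{p_2}\le C\Omega^{d/p_1-d/p_2}\|u\|_{p_1}$. The other two are

$$\|v-P_\Omega v\|_\tau\le C\Omega^{-s}|v|_W,\qquad \|v-P_\Omega v\|_p\le C\Omega^{-\gamma}|v|_W,\tag{4}$$

and, for a fixed $\psi\in C_c^\infty$,

$$\sum_{k\in\mathbb Z^d}\|\psi\,v(\cdot+k)\|_W^\tau\le C\|v\|_W^\tau.\tag{5}$$

Distances in this section are taken in the complex space $X=L_1\cap L_\infty$. A subspace of $X$ has *cost* at most $n$ if each of its elements is a limit of linear combinations of $n$ real translates of $g$. Costs add under sums of subspaces.

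Extend $g$ to $\mathbb C^d$ by $g(z)=\exp(-\frac12\sum z_j^2)$. For $w=a+i\xi$ put

$$g_w(x)=e^{-|\xi|^2/2}g(x-w)=g(x-a)\,e^{i(x-a)\cdot\xi}.$$

A modulated Gaussian is therefore a Gaussian with a complex center. The first lemma reaches complex centers from real ones along an analytic disc.

**Lemma 1** *Let $L\ge1$ and $0<\delta<1$.*

*(i) Let $z$ be a $\mathbb C^d$-valued function, holomorphic near the closed unit disc and real on $(-1,1)$. There is a space $V$ of cost at most $CL^{d+1}/\delta$ such that $\operatorname{dist}(g_w,V)\le C\delta^{-1}e^{-L}$ whenever the Poisson integral of $|z-w|^2$ is at most $L$ at some point $\zeta_0$ with $|\zeta_0|=1-\delta$.*

*(ii) For $a\in\mathbb R^d$ there is a space of cost at most $CL^d$ within $Ce^{-L}$ of every $g_w$ with $|w-a|^2\le L$.*

**Proof:** Let $V$ be spanned by the derivatives $\partial_\zeta^j\partial_u^\alpha\, g(\cdot-z(\zeta)-u)$ at $\zeta=0$, $u=0$, with $j<n$ and all $\alpha_i<K$. These are limits of finite differences on a common real grid of $nK^d$ points $(\zeta,u)$. Hence $V$ has cost at most $nK^d$.

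For $v\in\mathbb C^d$ let

$$H(v)=e^{-|\operatorname{Im}w|^2/2+i\operatorname{Im}w\cdot v}\,g(\cdot-w-v).$$

Then $H(0)=g_w$, and direct calculation gives

$$|H(v)(x)|=e^{|\operatorname{Im}v|^2/2}g(x-\operatorname{Re}w-\operatorname{Re}v).$$

Let $\Psi$ be holomorphic in the disc, with real part equal to the Poisson integral of $|z-w|^2$. By subharmonicity, $|z(\zeta)-w|^2\le\operatorname{Re}\Psi(\zeta)$. The $X$-valued holomorphic function

$$\Phi(\zeta,u)=e^{\Psi(\zeta_0)-\Psi(\zeta)}H(z(\zeta)+u-w)$$

therefore has norm at most $Ce^{L+|u|^2}$. It equals $g_w$ at $(\zeta_0,u_0)$, where $u_0=w-z(\zeta_0)$ satisfies $|u_0|\le\sqrt L$.

By Leibniz' rule, the Taylor coefficients of $\Phi$ at the origin with $j<n$ and all $\alpha_i<K$ belong to $V$. Cauchy's estimates on $|\zeta|<1$, $|u_i|\le2\sqrt L$ bound the sum of the other Taylor terms at $(\zeta_0,u_0)$ by

$$Ce^{(4d+1)L}\delta^{-1}\big(e^{-n\delta}+2^{-K}\big).$$

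Taking $n=\lceil(4d+2)L/\delta\rceil$ and $K=\lceil(8d+4)L\rceil$ proves (i). For (ii) take $z\equiv a$ and $\delta=\frac12$. Then $\Phi$ does not depend on $\zeta$, so only $j=0$ is needed. ■

Call $S\subset\mathbb R^d$ *$n$-thin* if, for each $t=1,2,4,\dots$, the set $\{\xi\in S:|\xi|>t\}$ meets at most $n/t^2$ half-open dyadic cubes of side $t$. The union of an $n$-thin and an $n'$-thin set is $(n+n')$-thin. The ball $|\xi|\le\Omega$ is $C\Omega^{\max(d,2)}$-thin.

One analytic disc can visit every point of a thin set. We build it by attaching small discs to larger ones, in the spirit of Poletsky's constructions [12].

**Lemma 2** *Let $\varepsilon,A>0$ and $n\ge1$, and let $S$ be $n$-thin. There is a space of cost at most $Cn^{1+\varepsilon}$ within $Cn^{-A}$ of every $g_{i\xi}$ with $\xi\in S$.*

**Proof:** Assume $S\neq\emptyset$, and note that $|\xi|\le2\sqrt n$ on $S$. Fix an integer $h\ge(5d+5)/(2\varepsilon)$. Let $R$ be the least power of two with $R^h>2\sqrt n$, and put $\lambda=R^{1/h}$.

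For $0\le j\le h$, the *cubes of level $j$* are the dyadic cubes of side $R^j$ that meet $S$. There are at most $nR^{-2j}+3^d$ of them. Let $\mu$ be the sum of the squared sides of the cubes of all levels, and let $\mu_Q$ be the same sum over the cubes contained in $Q$. Then $\mu\le Cn\le CR^{2h}$, and $\mu$ also bounds the number of cubes.

Give each cube $Q$ of level $j$ an interval $J_Q\subset[1,2]$ of length $\lambda^{-2(h-j)}\mu_Q/\mu$, as follows. The intervals of level $h$ partition $[1,2]$. The *core* of $J_Q$ is the concentric interval of length $|J_Q|/\lambda^2$. The intervals of the children of $Q$ are placed in this core without overlap, which their lengths permit. Let $\theta_Q$ be the midpoint of $J_Q$, and put

$$\rho_Q=|J_Q|/\lambda\ge R^{2j-3}/\mu.$$

With $k=h(3h+1)$, define

$$\varphi_Q(\zeta)=\frac{\rho_Q}{\rho_Q+1-\zeta e^{-i\theta_Q}},\qquad \chi_Q=1-(1-\varphi_Q^k)^k.$$

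On the closed disc,

$$|\varphi_Q|\le\min\Big(1,\frac{\rho_Q}{|\zeta-e^{i\theta_Q}|}\Big),\qquad |1-\varphi_Q|\le\frac{|\zeta-e^{i\theta_Q}|}{\rho_Q},\qquad |\varphi_Q'|=\frac{|\varphi_Q|^2}{\rho_Q}.$$

Hence $|\chi_Q|+\rho_Q|\chi_Q'|\le C$. Since $\lambda^{-k}=R^{-3h-1}$, at $\zeta=e^{i\theta}$ with $|\theta|\le\pi$ we also have

$$\begin{aligned}|\chi_Q|+\rho_Q|\chi_Q'|&\le CR^{-3h-1}&&\text{for }\theta\notin J_Q,\\ |1-\chi_Q|&\le CR^{-3h-1}&&\text{for }\theta\text{ in the core of }J_Q.\end{aligned}\tag{6}$$

Let $y_Q$ be the center of $Q$ minus the center of its parent; at level $h$ it is the center of $Q$. Then $|y_Q|\le CR^{j+1}$. Put

$$z=\sum_{j=0}^hz_j,\qquad z_j(\zeta)=i\sum_{Q\text{ of level }j}y_Q\Big(\chi_Q(\zeta)-\overline{\chi_Q(\bar\zeta)}\Big).$$

This function is real on $(-1,1)$. The intervals of one level and their reflections in the origin do not overlap. So (6) gives, on the circle,

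$$|z_j|\le CR^{j+1},\qquad |z_j'|\le CR^{j+1}\cdot\mu R^{3-2j}.\tag{7}$$

Let $\xi\in S$, let $Q_0$ be the cube of level 0 containing it, and put $\theta_0=\theta_{Q_0}$. This point lies in the core of $J_Q$ when $Q\supset Q_0$, and outside $J_Q$ otherwise. The vectors $y_Q$ with $Q\supset Q_0$ add up to the center of $Q_0$. Thus (6) gives $|z(e^{i\theta_0})-i\xi|\le C$.

Take $\delta=1/(2\mu)$ and $\zeta_0=(1-\delta)e^{i\theta_0}$. The Poisson kernel of $\zeta_0$ at $e^{i(\theta_0+t)}$ is at most $C\delta/t^2$ for $|t|\le\pi$. By (7), the Poisson integral of $|z_j-z_j(e^{i\theta_0})|^2$ at $\zeta_0$ is at most

$$CR^{2j+2}\int_{\mathbb R}\min\big(1,\,t^2\mu^2R^{6-4j}\big)\frac{\delta\,dt}{t^2}\le CR^5.$$

Lemma 1(i) now applies to every $w=i\xi$, $\xi\in S$, with the same $L=CR^5$. The cost is at most $C\mu R^{5d+5}\le Cn^{1+\varepsilon}$, and the error is at most $C\mu e^{-R^5}\le Cn^{-A}$. ■

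When $d\ge3$ and $p>2$, it pays to discard most frequencies. Random selection is a standard tool in sparse trigonometric approximation (see [13]). To obtain a thin set, we select hierarchically, as in fractal percolation.

**Lemma 3** *Let $d\ge3$, $2<p\le\infty$, $\varepsilon>0$ and $1\le r\le\Omega$, and put $\omega=d/2-\min(1,d/p)$. If $u\in L_2$ has spectrum in $|\xi|\le\Omega$, there is a function $u^\circ$ with spectrum in a $C\Omega^{d+\varepsilon}r^{2-d}$-thin set such that*

$$|\widehat{u^\circ}|\le\Omega^d|\hat u|,\qquad \|u-u^\circ\|_p\le C\Omega^\varepsilon r^\omega\|u\|_2.$$

**Proof:** Suppose first that $p<\infty$. Let $2^H\le r<2^{H+1}$ and $u_H=u$. For $j=H-1,\dots,0$, obtain $\hat u_j$ by multiplying $\hat u_{j+1}$, on each dyadic cube of side $2^j$, by an independent random variable. This variable equals $2^{d-2}$ with probability $2^{2-d}$, and 0 otherwise. Put $u^\circ=u_0$. The bound on $\widehat{u^\circ}$ is clear, and

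$$\mathbb E\|u_j\|_2^2=2^{(d-2)(H-j)}\|u\|_2^2.$$

Given $u_{j+1}$, the difference $u_j-u_{j+1}$ is a sum of independent terms $Y_Q$ of mean zero, one for each cube. Since $L_p$ has type 2, $\mathbb E\|\sum Y_Q\|_p^2\le C\sum\mathbb E\|Y_Q\|_p^2$. Nikolskii's inequality on each cube then gives

$$\mathbb E\|u_j-u_{j+1}\|_p^2\le C\,2^{jd(1-2/p)}2^{(d-2)(H-j)}\|u\|_2^2\le Cr^{2\omega}\|u\|_2^2.$$

Hence $\mathbb E\|u-u^\circ\|_p\le Cr^\omega\log(2\Omega)\|u\|_2$.

Let $S$ be the surviving part of the ball, and let $n_t$ count the dyadic cubes of side $t$ that meet $S$. For $t\le2^H$,

$$\mathbb E\,n_t\le C(\Omega/t)^d(t/2^H)^{d-2}\le C\Omega^dr^{2-d}t^{-2}.$$

For $2^H<t<\Omega$ the last bound follows from $n_t\le C(\Omega/t)^d$. The set $S$ is $n$-thin with $n=\sum_{t<\Omega}t^2n_t$, and $\mathbb E\,n\le C\Omega^dr^{2-d}\log(2\Omega)$. By Markov's inequality, some outcome makes both $n$ and the error at most three times their expectations.

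For $p=\infty$, use a finite exponent $p_1\ge\max(d,d/\varepsilon)$ and apply Nikolskii's inequality to $u-u^\circ$. ■

**Lemma 4** *Let $d\ge2$, $\varepsilon>0$ and $m\ge1$. If $v$ vanishes outside $[-1,1]^d$ and $\|v\|_W\le1$, there is a function $v^\circ$ with spectrum in a $Cm^{1+\varepsilon}$-thin set such that*

$$\|\widehat{v^\circ}\|_1\le Cm^C,\qquad \|v-v^\circ\|_p\le Cm^{-\kappa+\varepsilon}.$$

**Proof:** Put $\Omega_0=m^{1/d}$. The function $P_{\Omega_0}v$ has spectrum in a $Cm$-thin set, and its error is at most $Cm^{-\gamma/d}$. This suffices if $d=2$, $p\le2$ or $\tau=p$, since then $\kappa\le\gamma/d$.

Assume now $d\ge3$, $p>2$ and $\tau<p$. Put $\Omega_1=m^{\min(1/2,\,p/(2d))}$. By (4),

$$\|v-P_{\Omega_1}v\|_p\le C\Omega_1^{-\gamma}\le Cm^{-\kappa}.$$

Write $P_{\Omega_1}v-P_{\Omega_0}v$ as a sum of $O(\log2m)$ blocks $u=P_\Omega v-P_{\Omega'}v$, with $\Omega_0\le\Omega'\le\Omega\le\min(2\Omega',\Omega_1)$. Each block satisfies $\|u\|_\tau\le C\Omega^{-s}$.

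For each block take $r=(\Omega^d/m)^{1/(d-2)}$, which lies in $[1,\Omega]$. With this $r$, Lemma 3 produces $Cm^{1+\varepsilon}$-thin sets. The factor $B=r^\omega$ equals 1 at $\Omega=\Omega_0$, and equals $\Omega^{d(1/2-1/p)}$ at $\Omega=\Omega_1$.

If $\tau\le2$, apply Lemma 3 to $u$. By Nikolskii's inequality, the error is at most

$$Cm^\varepsilon\,\Omega^{-s+d(1/\tau-1/2)}B.\tag{8}$$

If $\tau>2$, define $y\ge1$ by $y^{\tau(1/2-1/p)}=B$. Split $u=u'+u''$, where $u'$ is the restriction of $u$ to $\{|u|>y\|u\|_\tau\}$. Then

$$\|u'\|_2\le y^{1-\tau/2}\|u\|_\tau,\qquad \|u''\|_p\le y^{1-\tau/p}\|u\|_\tau.$$

We have $u=P_{2\Omega}u'+P_{2\Omega}u''$. Apply Lemma 3 to the first term and drop the second. The error is at most

$$Cm^\varepsilon\,\Omega^{-s}B^{\beta/(1/2-1/p)}.\tag{9}$$

For fixed $m$, (8) and (9) are multiples of powers of $\Omega$, so they are largest at an endpoint. Omitting the factor $Cm^\varepsilon$, both equal $\Omega_1^{-\gamma}$ at $\Omega_1$. At $\Omega_0$ they equal $m^{-(\gamma/d+1/2-1/p)}$ and $m^{-s/d}$ respectively. All these values are at most $m^{-\kappa}$.

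Add the approximants of the blocks to $P_{\Omega_0}v$, and absorb the logarithms by starting with $\varepsilon/2$. The bound on $\widehat{v^\circ}$ follows from $\|\hat v\|_\infty\le C$, $\|u'\|_2\le C$ and the first estimate of Lemma 3. ■

## 3. LIMITATIONS OF A COMMON WIDTH

In this section $G$ is any sum (1). The three lemmas rest on the fact that $G(x)e^{|x|^2/(2\sigma^2)}$ is a combination of $N$ real exponentials. The first says that narrow Gaussians cannot reproduce a constant. It uses the classical rank bound for Hankel matrices of exponential sums.

**Lemma 5** *For a fixed cube $Q$, with constants depending on $Q$,*

$$\|1-G\|_{L_1(Q)}\ge c\exp(-C\sigma^2N^{2/d}).$$

**Proof:** Translate so that $Q=[0,a]^d$. Put $k=\lceil(2N)^{1/d}\rceil$, $h=a/(2k)$ and $\nu=\sigma/h$. For $w\in[0,h]^d$, define matrices indexed by $x,y\in h\{0,\dots,k-1\}^d$ by

$$T_{xy}=e^{-|x-y|^2/(2\sigma^2)},\qquad B_{xy}=G(x+y+w)\,T_{xy}.$$

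Since $|x+y|^2+|x-y|^2=2|x|^2+2|y|^2$, each unit of $G$ contributes a matrix of rank at most one. The kernel of $B$ thus has dimension at least $k^d/2$.

The least eigenvalue of the Toeplitz matrix $T$ is at least the minimum of its symbol. By Poisson summation, that minimum is

$$\min_{|\theta|\le\pi}\Big(\nu\sqrt{2\pi}\sum_{m\in\mathbb Z}e^{-\nu^2(\theta+2\pi m)^2/2}\Big)^d\ge c(1+\nu)^de^{-C\nu^2}.$$

To see the inequality, keep only the terms with $|m|\le1/\nu$.

Let $\Pi$ be the orthogonal projection on the kernel of $B$. Its entries have modulus at most 1, so

$$ck^d(1+\nu)^de^{-C\nu^2}\le\operatorname{tr}\big((T-B)\Pi\big)\le\sum_{x,y}|T_{xy}-B_{xy}|\le C(1+\nu)^d\sum_z|1-G(z+w)|,$$

where $z$ runs over the distinct values of $x+y$. Integrating over $w$ proves the lemma, because $kh=a/2$. ■

The second lemma is the multivariate form of an inequality of Borwein and Erdélyi [14].

**Lemma 6** *If $Q$ is a cube with center $x_0$ and side $\rho\le\sigma$, and $1\le q\le2$, then*

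$$|G(x_0)|\le C(N/\rho^d)^{1/q}\|G\|_{L_q(Q)}.$$

**Proof:** Take $x_0=0$. On $Q$, $|G|$ is comparable to $|E|$, where $E=Ge^{|x|^2/(2\sigma^2)}$. The function $E$ lies in a translation-invariant space $\mathcal E$ of dimension at most $N$.

The function $k(y)=\sup_{F\in\mathcal E}|F(y)|^2/\|F\|^2_{L_2(Q/2)}$ has integral $\dim\mathcal E$ over $Q/2$. For $y\in Q/2$ we have $Q/2\subset y+Q$, so translation invariance gives $|E(0)|^2\le k(y)\|E\|_{L_2(Q)}^2$. Integrating in $y$,

$$|E(0)|^2\le2^dN\rho^{-d}\|E\|_{L_2(Q)}^2.$$

The corresponding inequality for $E$ holds on every cube.

Let $t(y)$ be the distance from $y\in Q$ to the boundary, and let $y$ maximize $t(y)^{d/q}|E(y)|$. On the cube with center $y$ and side $t(y)$ we have $|E|\le2^{d/q}|E(y)|$. The $L_2$ inequality on that cube yields $t(y)^d|E(y)|^q\le CN\|E\|_{L_q(Q)}^q$. By maximality the same bound holds at $y=0$. ■

The third lemma uses the reality of the centers, and shows how several spikes compete for the units. Fix a smooth function $b$ on $\mathbb R$ with $0\le b\le1$, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$.

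**Lemma 7** *There is an absolute constant $\eta>0$ with the following property. Let $d=1$, $\sigma\ge\sigma_0>0$ and $\Lambda=N/M\ge8$, and put*

$$R=\sigma_0\sqrt\Lambda,\qquad \delta=\eta\sigma_0/\sqrt\Lambda.$$

*Suppose that the intervals $I_j=[x_j-2R,x_j+2R]$, $1\le j\le M$, do not overlap, and let $f(x)=\sum_jb((x-x_j)/\delta)$. Then*

$$\|f-G\|_{L_p(\bigcup I_j)}\ge\tfrac1{16}(M\delta)^{1/p}.$$

**Proof:** We may assume $G\not\equiv0$. Let $E(z)=G(z)e^{z^2/(2\sigma^2)}$. For real $y$ and $\alpha$, the function $x\mapsto\operatorname{Re}(e^{-i\alpha}E(x+iy))$ is a real combination of $N$ real exponentials. Unless it vanishes identically, which happens for at most one $\alpha$ modulo $\pi$, it has fewer than $N$ zeros.

Integrating this count over $\alpha\in[0,\pi)$ shows that $\arg E$ has variation at most $\pi N$ on every horizontal line free of zeros. By the Cauchy–Riemann equations, the function

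$$V(x)=\int_{-2R}^{2R}\big|\partial_y\log|E(x+iy)|\big|\,dy$$

has integral at most $4\pi NR$ over $\mathbb R$. Its mean is therefore at most $2\pi\Lambda$ on at least $M/2$ of the intervals. Also, for almost every $x$ and all $|y|\le2R$,

$$\log|G(x+iy)|\le\log|G(x)|+V(x)+2\Lambda.\tag{10}$$

Fix one of those intervals, call it $I$, and translate its center to 0. Put $e=f-G$. It suffices to prove $\|e\|_{L_p(I)}\ge\delta^{1/p}/8$, so we may assume $\|e\|_{L_p(I)}\le\delta^{1/p}$. We also require $\eta\le\frac12$.

The subharmonic function $u=\log^+|G|$ is at most $|e|$ on $I$, so its mean on $I$ is at most 1. By (10), its mean on the square $[-2R,2R]^2$ is at most $C\Lambda$. Hence $u\le C\Lambda$ for $|z|\le R$.

Apply the maximum principle in the upper and lower half discs. For $z=x+iy$ with $|z|\le R/2$, the harmonic measure of the semicircle is at most $C|y|/R$. Thus

$$u(x+iy)\le\big(\mathcal P_{|y|}*(|e|1_I)\big)(x)+C\Lambda|y|/R,$$

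where $\mathcal P_y$ is the Poisson kernel of the half plane.

Put $\delta_0=R/\Lambda=\delta/\eta$. The square $[-2\delta_0,2\delta_0]^2$ lies in $|z|\le R/2$. On each of its horizontal segments, the first term above has mean at most $(4\delta_0)^{-1/p}\|e\|_{L_p(I)}\le1$. The second term is bounded by an absolute constant.

By the submean inequality, $|G|\le C$ for $|z|\le\delta_0$. Cauchy's estimate gives $|G'|\le C/\delta_0$ on $[-\delta,\delta]$. If $\eta$ is small enough, $G$ therefore oscillates by at most $\frac12$ on that interval. But $f=1$ on $[-\delta/4,\delta/4]$ and $f=0$ on $[\delta/2,\delta]$. So $|e|\ge\frac14$ throughout one of these two intervals, each of length $\delta/2$. ■

## 4. MAIN RESULT

**Theorem 1** *Assume (2), and let $\kappa$ be given by (3).*

*(i) In every dimension, as $N\to\infty$,*

$$E_N=N^{-\gamma/d-\kappa+o(1)}.$$

*(ii) If $d=1$, then, up to constant factors,*

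$$E_N\asymp\begin{cases}N^{-s}(\log N)^{\beta},&s\ge3\beta,\\ N^{-3\gamma/2}(\log N)^{\gamma/2},&s\le3\beta.\end{cases}$$

**Proof:** For $d=1$ we have $\kappa=\min(\beta,\gamma/2)$, so (ii) implies (i) in that case. We take $N$ large.

*Upper bound: reduction to cells.* Put $\ell=\sqrt{\log N}$ and $\sigma=\ell N^{-1/d}$. For $f\in U$ let $F(x)=\sigma^{d/\tau-s}f(\sigma x)$, so that $|F|_W\le1$. We approximate $F$ by translates of $g$. The resulting error for $f$ is $\sigma^\gamma$ times the error for $F$. Complex coefficients are removed at the end by taking real parts.

Call an error *negligible* if it can be made $O(N^{-A})$ for any prescribed $A$, at the price of constant factors in the cost.

Let $D=[-1/\sigma,2/\sigma]^d$. Apply Lemma 1(ii), with $L$ a large multiple of $\ell^2$, at every point of $\ell\mathbb Z^d\cap D$. This gives a space $V_0$ of cost at most $C(\sigma\ell)^{-d}\ell^{2d}=CN$. It lies at negligible distance from every $g_{a+i\xi}$ with $a\in D$ and $|\xi|\le\ell$.

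Write $F=F_0+F_1$ with $F_0=P_1F$. The kernel of $P_1$ is a Schwartz function, and $\|F\|_1\le CN^C$. Hence $F_0$ is negligible outside the $1/(2\sigma)$-neighborhood of $[0,1/\sigma]^d$. In the identity

$$F_0=(2\pi)^{-3d/2}\int_{\mathbb R^d}\int_{|\xi|\le1}\hat F_0(\xi)e^{ia\cdot\xi}\,g_{a+i\xi}\,d\xi\,da,$$

the inner integral is $(2\pi)^dg(\cdot-a)F_0$. So the part with $a\notin D$ is negligible. The remaining part has coefficients of total mass at most $CN^C$. It follows that $F_0$ is at negligible distance from $V_0$.

By (4), $\|F_1\|_W\le C$. Choose a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to 1, and put $v_k=(\chi/g)\,F_1(\cdot+k)$. Then

$$F_1=\sum_{k\in\mathbb Z^d}(gv_k)(\cdot-k).$$

The sum of the terms with $k\notin D$ is negligible, and at most $CN$ terms remain. By (5), $\|v_k\|_W\le Cc_k$ with $\sum c_k^\tau\le1$.

Suppose that we replace each $v_k$ by a function $v_k^\circ$ with $\|v_k-v_k^\circ\|_p\le Cc_ke_k$. Since $g\le1$ and $\sum_kg(x-k)\le C$, Hölder's inequality bounds the total change in $L_p$ by

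$$C\,\|(c_ke_k)_k\|_{\ell_p}\le C\sup_k\,(c_k^\tau)^\beta e_k.\tag{11}$$

*Upper bound for $d=1$.* Put $\Omega_k=\max(\ell,\sqrt{Nc_k^\tau})$ and $v_k^\circ=P_{\Omega_k}v_k$. The function $(gv_k^\circ)(\cdot-k)$ is an integral of the $g_{k+i\xi}$ with $|\xi|\le\Omega_k$, of total mass at most $C\Omega_k$.

If $\Omega_k=\ell$, it is at negligible distance from $V_0$. Otherwise Lemma 1(ii) approximates it with negligible error at cost $C\Omega_k^2=CNc_k^\tau$. The total cost is $CN$.

By (4) we may take $e_k=\Omega_k^{-\gamma}$. Since $c_k^\tau\le\Omega_k^2/N$, (11) bounds the error for $f$ by

$$C\sigma^\gamma N^{-\beta}\max_{\ell\le\Omega\le\sqrt N}\Omega^{2\beta-\gamma}.$$

As $2\beta-\gamma=3\beta-s$, this is the order stated in (ii). Replacing $N$ by $\lfloor N/C\rfloor$ completes this case.

*Upper bound for $d\ge2$.* Fix $0<\varepsilon<1$ and put $m_k=N^\varepsilon+Nc_k^\tau$. Take $v_k^\circ$ from Lemma 4 with $m=m_k$, so that $e_k=m_k^{-\kappa+\varepsilon}$.

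Since $m_k\ge N^\varepsilon$, Lemma 2 approximates $gv_k^\circ$ with negligible error at cost $Cm_k^{(1+\varepsilon)^2}$. Since $\sum m_k\le CN^{1+\varepsilon}$, the total cost is at most $CN^{(1+\varepsilon)^3}$. Finally, $\kappa\le\beta$ and $m_k\le2N$, so (11) is at most

$$C\sup_k\,(m_k/N)^\beta m_k^{-\kappa+\varepsilon}\le CN^{-\kappa+\varepsilon}.$$

Multiply by $\sigma^\gamma$. As $\varepsilon$ is arbitrary, the upper bound in (i) follows.

*Test signals for the lower bounds.* Write $b(x)=b(x_1)\cdots b(x_d)$. A sum of $M$ disjointly supported translates of $\pm b(\cdot/\delta)$, with $\delta\le1$, has $W$-norm at most $C\delta^{-s}(M\delta^d)^{1/\tau}$. This is immediate for integer $s$, and follows for other $s$ by interpolation.

Fix a smooth $f_0$ supported in $[0,\frac14]^d$ and equal to 1 on a smaller cube. For disjoint spikes in $[\frac12,1]^d$, the signal

$$f=c\Big(f_0+\delta^{s-d/\tau}M^{-1/\tau}\sum_{j=1}^Mb\big((\cdot-x_j)/\delta\big)\Big)\tag{12}$$

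belongs to $U$. Its flat part rules out small widths, and its spikes rule out the others.

*Lower bound for $d=1$.* Put $\sigma_0=c_0\ell/N$, with $c_0\le\frac18$. If $c_0$ is small enough and $\sigma\le\sigma_0$, Lemma 5 gives $\|f-G\|_p\ge cN^{-\gamma}$. This is at least a constant times each of the orders in (ii).

If $\sigma\ge\sigma_0$, use Lemma 7 with $M=1$ or $M=\lfloor N/\log N\rfloor$, and with the corresponding $\delta$. The intervals have total length $4\sigma_0\sqrt{NM}\le\frac12$, so they fit in $[\frac12,1]$. We obtain

$$\|f-G\|_p\ge c\,\delta^\gamma M^{-\beta}.$$

In the first case $\delta\asymp\ell N^{-3/2}$, and in the second $\delta\asymp1/N$. These give the two orders in (ii).

*Lower bound for $d\ge2$.* There is one argument for each entry of (3). Put $\sigma_0=N^{-1/d}/8$ and use (12) with a single spike at $(\frac34,\dots,\frac34)$. Denote its height by $H=c\delta^{s-d/\tau}$. If $\sigma\le\sigma_0$, Lemma 5 bounds the error below by a constant. So assume $\sigma\ge\sigma_0$.

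First take $\delta=\eta\sigma_0/\sqrt N$. The lines parallel to the first axis through the flat top of the spike miss the support of $f_0$. On each of them $G$ is a univariate sum (1). Lemma 7 and Fubini's theorem give

$$\|f-G\|_p\ge c\delta^\gamma\ge cN^{-\gamma/d-\gamma/2}.$$

This accounts for the second entry.

Next let $\delta\le c_1\sigma_0N^{-1/d}$, with $c_1$ small. Either $\|f-G\|_p\ge cH\delta^{d/p}$, or $G(x_0)\ge H/2$ at some point $x_0$ of the flat top. In the second case, Lemma 6 with $\rho=\sigma_0$ gives

$$\frac H2\le C(N/\sigma_0^d)^{1/q}\Big(H\delta^{d/q}+\sigma_0^{d/q-d/p}\|f-G\|_p\Big).$$

The first term on the right contributes at most $H/4$. In either case, then,

$$\|f-G\|_p\ge cH\min\big(\delta^{d/p},\ \sigma_0^{d/p}N^{-1/q}\big).$$

For $p<\infty$, the choice $\delta=c_1\sigma_0N^{-p/(qd)}$ gives $c\sigma_0^\gamma N^{-p\gamma/(qd)}$. This accounts for the third entry, which is infinite when $p=\infty$. The choice $\delta=c_1\sigma_0N^{-1/d}$ gives $c\sigma_0^\gamma N^{-(\gamma/d+1/q-1/p)}$, which accounts for the fourth.

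For the first entry we count sign patterns on a lattice, as in [15]. Let $x_\nu$, $\nu\in\{0,\dots,k-1\}^d$, be the centers of the $K=k^d$ equal subcubes of $[0,1]^d$. For every shift $w$, even if the units have individual widths,

$$G(x_\nu+w)=\sum_{i=1}^N\alpha_i\,r_i^{|\nu|^2}y_i^\nu,$$

with $\alpha_i,r_i\in\mathbb R$ and $y_i\in\mathbb R^d$ independent of $\nu$. These are $K$ polynomials of degree at most $dk^2$ in $n=(d+2)N$ variables. For $K\ge n$, Warren's theorem [16, 17] bounds the number of their sign vectors, zeros allowed, by $(8e\,dk^2K/n)^n\le e^{CN\log K}$.

A random vector $\epsilon\in\{\pm1\}^K$ agrees with a given sign vector in more than $3K/4$ places with probability at most $e^{-K/8}$. So there are $K\asymp N\log N$ and an $\epsilon$ that differs from every attainable sign vector in at least $K/4$ places. The signal

$$f=ck^{-s}\sum_\nu\epsilon_\nu\, b\big(k(\cdot-x_\nu)\big)$$

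belongs to $U$. For each $w\in[-\frac1{4k},\frac1{4k}]^d$, we have $|f-G|\ge ck^{-s}$ at $K/4$ or more of the points $x_\nu+w$. Integrating over $w$,

$$\|f-G\|_p\ge\|f-G\|_{L_1([0,1]^d)}\ge c(N\log N)^{-s/d}.\tag{13}$$

Since $s/d=\gamma/d+\beta$, the proof is complete. ■

We can now return to the signals considered in [1].

**Corollary 1** *Let $1\le p<\infty$. Over the signals on $\mathbb R$ that vanish outside $[0,1]$ and have total variation at most 1, the worst-case $L_p$ error of best approximation by the sums (1) has exact order*

$$\frac{(\log N)^{1-1/p}}{N}\quad\text{for }p\le\tfrac32,\qquad\qquad\Big(\frac{\log N}{N^3}\Big)^{1/(2p)}\quad\text{for }p\ge\tfrac32.$$

**Proof:** Take $d=s=\tau=1$. The class contains $U$. Shrinking the support and mollifying shows that it lies in the $L_p$ closure of $2U$. Now apply Theorem 1(ii), with $\beta=1-1/p$ and $\gamma=1/p$. ■

The theorem also decides when individual widths are needed. The proof of (13) applies to them in every dimension. In the other direction, Theorems 9 and 12 of [3] give error $O(N^{-s'/d})$ on Triebel–Lizorkin or Besov balls of smoothness $s'$ and integrability $(s'/d+1/p)^{-1}$. Such a ball contains $U$ whenever $d\beta<s'<s$. The exponent for individual widths is therefore $s/d$, and a common width attains it if and only if $\kappa=\beta$.

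On the line this condition reads $s\ge3\beta$. For $d=2$, and for $d\ge3$ with $p\le2$, it reads $s\ge2d\beta$. Below the latter threshold the exponent is $2\gamma/d$, twice that of a uniform grid.

The gain $\kappa$ requires large, cancelling coefficients. Suppose that $\sum|a_i|\le N^A$ for a fixed $A$. Use (12) with $M=1$ and $\delta=N^{-1/d}/\log N$. Lemma 5 disposes of the widths $\sigma\le N^{-1/d}$. For the others, integrate $f-G$ against $\psi((\cdot-x_1)/\delta)$, where $\psi$ is a Schwartz function with spectrum in $1\le|\xi|\le2$ and $\int b\psi\ne0$. The contributions of $G$ and $f_0$ decay faster than any power of $N$, so $\|f-G\|_p\ge c\delta^\gamma$. Polynomially bounded coefficients thus cannot give an exponent better than $\gamma/d$.

For $d\ge2$ we have not determined the factor $N^{o(1)}$ in Theorem 1.
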